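# A Short Climb is Enough: Single-Edge Search over the Triangulations of a Graphical Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A search for a good triangulation can move by adding or removing one edge at a time. Bartels and Bilmes showed that these moves connect all triangulations of a graph, by a route through the complete graph. We ask how much worse a triangulation must become on its way to another one, and how long the trip must be. If a graph has $n$ vertices and treewidth $k$, we show that any two of its triangulations of width at most $p$ are joined through triangulations of width at most $p+k-1$, using only $\mathrm{poly}(k)\cdot pn$ moves. The width bound is exact for all $p\ge k\ge 1$, and the factor $pn$ cannot be improved. For state space, the necessary climb is at most a factor of $n$ times the optimum when all variables are random. With deterministic variables this fails: a walk may have to square the current state space even when the optimum is constant. We show that a polynomial bound in the two endpoints still holds.

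## 1 INTRODUCTION

The cost of junction tree inference is set by the triangulation on which it runs, and good triangulations are often sought by stochastic search. Kjærulff [11] anneals over elimination orders. Bartels and Bilmes [2] showed that elimination can miss the optimum when some variables are deterministic. They proposed to search all triangulations instead, changing one edge at a time.

Their justification [2, Theorem 39] is that any triangulation can reach any other. The proof adds edges until the graph is complete and then removes edges. A search that penalizes large cliques will hardly ever take this route. What matters to such a search is the lowest route between two triangulations, and whether a low route can also be short.

Answers are known in special cases. The minimal triangulations of a cycle are the triangulations of a polygon. They are joined by $O(n)$ diagonal flips [15], and each flip is two single-edge moves through width 3. When the graph is a tree, Berendsohn and Kozma [4] give a linear bound on the rotation distance between search trees whose subtrees have bounded boundary. For general graphs the closest result is that of Arrighi et al. [1]: two linear layouts of cutwidth or pathwidth $k$ are joined by adjacent swaps within width $2k$. Local moves on triangulations have also been studied for sampling [10] and enumeration [7]. We know of no earlier bound on the width needed to join the triangulations of a general graph. Nor do we know of a linear bound on the number of moves, even with the width of the route unrestricted.

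Here we obtain both bounds for a single walk. If $G$ has treewidth $k$, any two triangulations of width at most $p$ are joined by $\mathrm{poly}(k)\cdot pn$ moves within width $p+k-1$ (Theorem 14), and this width is best possible (Theorem 10). The necessary climb is therefore governed by the best triangulation of the graph, however bad the current one may be.

Two earlier ideas are used. Stretching a separator along a tree decomposition is a familiar device, as in Bellenbaum and Diestel [3]. Our routings are a variant of the guidance systems of Bojańczyk and Pilipczuk [5]. We follow their reduction from treewidth to pathwidth, and we quote their dealternation result [6]. For pathwidth they obtain a doubly exponential bound from Simon's factorization theorem, whereas we give a direct argument with a quadratic bound. A comparable improvement for a different parameter, the basis number, appears in [14].

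Section 2 collects definitions and known results. Section 3 determines the height of the climb, and Section 4 bounds its length. Section 5 turns to state space, first without and then with determinism. Section 6 concludes.

## 2 BACKGROUND

Unless stated otherwise, $G=(V,E)$ is connected and has $n\ge2$ vertices. Connected sets and neighborhoods $N(\cdot)$ refer to $G$. A **triangulation** of $G$ is a triangulated (chordal) graph on $V$ containing $G$. It is **minimal** if no proper subgraph is a triangulation of $G$. Its **width** is its largest clique size minus one, and the **treewidth** of $G$ is the least width of a triangulation.

A **walk** is a sequence of triangulations of $G$ in which consecutive members differ by one edge. Each step is a **move**. Our width and length bounds extend to disconnected graphs: remove the fill-in edges between components, and treat the components in turn.

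**Lemma 1.** *If $H\subseteq H'$ are triangulated graphs on $V$, the edges of $H'$ missing from $H$ can be added one at a time so that every intermediate graph is triangulated.* [12, Lemma 2.21]

A **tree decomposition** assigns a **bag** of vertices to each node of a tree, so that each edge lies in a bag and the bags containing any one vertex form a nonempty subtree. Completing every bag gives the triangulation it **generates**, whose maximal cliques are all bags. A **clique tree** of a triangulated graph is a tree decomposition whose bags are the maximal cliques, each used once.

**Theorem 2.** *Every triangulated graph has a clique tree, and has a perfect elimination ordering that ends with any prescribed clique in any order. Intersection graphs of subtrees of a tree are triangulated, as are graphs obtained by gluing triangulated graphs along cliques. Finitely many pairwise intersecting subtrees have a common point (the Helly property). A triangulated graph with cliques of size at most $c$ has at most $cn$ edges.* [8]

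For an elimination order $\alpha$, let $\mathcal E_\alpha(G)$ be the elimination graph. Some elimination graph attains the treewidth [2, Theorem 13]. Let $D_v$ be the component containing $v$ in the subgraph induced by $v$ and the vertices before it, and put $\beta(v)=\{v\}\cup N(D_v)$.

**Lemma 3.** *The sets $D_v$ are the descendant sets of a rooted tree on $V$, the **elimination tree**. The set $N(D_v)$ consists of ancestors of $v$, includes the parent of $v$, and equals the set of later neighbors of $v$ in $\mathcal E_\alpha(G)$. The bags $\beta(v)$ form a tree decomposition on this tree.* [13]

The next statement combines the Dealternation Lemma and the Conflict Lemma of [6].

**Theorem 4.** *There is a polynomial $h$ with the following property. Let $G$ have a tree decomposition of width $k_0$ on a rooted tree $F_0$, and let $\mathrm{top}(v)$ be the highest node whose bag contains $v$. Then $G$ has a tree decomposition of optimal width on a rooted forest $F$ with node set $V$ and bags $\gamma(v)\ni v$, such that each node of $F_0$ lies in at most $h(k_0)$ stains. Here the **stain** of $u$ consists of $\mathrm{top}(u)$ and the paths in $F_0$ from $\mathrm{top}(u)$ to $\mathrm{top}(v)$, for all children $v$ of $u$ in $F$.*

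We also need a standard property of minimal triangulations.

**Lemma 5.** *Let $\Omega_1\Omega_2$ be an edge of a clique tree of a minimal triangulation $H^*$. Let $Q=\Omega_1\cap\Omega_2$, and let $V_i$ be the union of the cliques on the side of $\Omega_i$. Then each $V_i\setminus Q$ contains a connected set $Z_i$ with $N(Z_i)=Q$.*

*Proof.* Glue the graphs $H^*[Z\cup N(Z)]$, for all components $Z$ of $G-Q$, onto the clique $Q$. The result is a triangulation contained in $H^*$, so it equals $H^*$. A vertex of $\Omega_i\setminus Q$ is adjacent in $H^*$ to all of $Q$, so its component $Z_i$ has $N(Z_i)=Q$. As $Q$ separates the two sides, $Z_i\subseteq V_i\setminus Q$. □

For state space we take $G$ to be the moral graph of a Bayesian network, and use the cost of [2, Definition 12].

**Definition 6.** *The **free set** $\mathrm{fr}(C)$ consists of the variables in $C$ that are random or have a parent outside $C$. The **state space** of $C$ is $S(C)=\prod_{v\in\mathrm{fr}(C)}|v|$, where $|v|$ is the cardinality of $v$. For a triangulation $H$, the sum of $S(C)$ over its maximal cliques is $S(H)$, and the maximum is $M(H)$.*

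## 3 HEIGHT

This section constructs a walk from any triangulation to any minimal one, and then shows that its width cannot be improved. The number of moves is controlled by how well the target can be drawn inside $G$.

**Definition 7.** *Let $J$ be a graph on $V$. A **routing** of $J$ in $G$ is a family of connected sets $\Gamma_v\ni v$, for $v\in V$, such that $\Gamma_u\cup\Gamma_v$ is connected for every edge $uv$ of $J$. Its **congestion** is the largest number of sets $\Gamma_v$ containing one vertex.*

Taking every $\Gamma_v=V$ gives congestion $n$. A routing of $J$ is also a routing of each spanning subgraph of $J$.

### 3.1 A CLIMB OF $k-1$ IS ENOUGH

Fix a triangulation $H$ of width $p$ and a clique tree $T$ of $H$. We regard the edges of $T$ as unit line segments, so a subtree may end in the middle of an edge. Let $T_v$ be the closed subtree spanned by the cliques containing $v$. For a point $t$ of $T$, put $B(t)=\{v:t\in T_v\}$. This is a clique of $H$, so $|B(t)|\le p+1$. If $t$ is not a node, then $B(t)$ is the intersection of two distinct maximal cliques, so $|B(t)|\le p$.

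**Lemma 8.** *Given a routing of $J$ with congestion $c$, the sets $R_v=\bigcup_{w\in\Gamma_v}T_w$ are subtrees. Their intersection graph $R$ contains $H$ and $J$, has cliques of size at most $c(p+1)$, and has at most $c(p+1)n$ edges.*

*Proof.* Adjacent vertices of $G$ have intersecting subtrees. Hence each $R_v$ is connected, and $R_u$ meets $R_v$ for every edge $uv$ of $J$. Also $T_v\subseteq R_v$, so $H\subseteq R$. A point $t$ lies in at most $c|B(t)|$ of the sets $R_v$. Theorem 2 gives the rest. □

**Theorem 9.** *Let $H$ be a triangulation of width $p$. Let $H^*$ be a minimal triangulation of width $q$ with a routing of congestion $c$. There is a walk from $H$ to $H^*$ with at most $2c(p+1)n$ moves on which every clique has at most $p+q$ vertices. Moreover, each of these cliques lies in the union of a clique of $H$ and a clique of $H^*$.*

*Proof.* Apply Lemma 8 with $J=H^*$, and replace each $R_v$ by its open neighborhood of radius $1/3$. This does not change $R$.

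Root a clique tree of $H^*$. We cut its edges one at a time, from the top down. The components of what remains are called **pieces**. A piece has a top clique $\Omega$ and a vertex set $W$, the union of its cliques. It also carries its own closed subtrees $U_v\subseteq T$, for $v\in W$, satisfying:

(a) $T_v\subseteq U_v\subseteq R_v$;

(b) $U_v=T_v$ unless $v\in\Omega$;

(c) if $t\in U_v\setminus T_v$, then $B(t)\not\subseteq W$;

(d) for each cut edge incident with the piece, the subtrees of the vertices in its separator have a common point.

The current graph is the union of the intersection graphs of the pieces. By (a) it lies between $G$ and $R$. By (d) the pieces are glued along cliques, so the current graph is triangulated and each of its cliques is a clique of one piece.

We start with one piece and $U_v=T_v$, so the current graph is $H$. Once every edge is cut, the current graph is contained in $H^*$, and by minimality it equals $H^*$.

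Consider the next edge to be cut. It joins the top clique $\Omega$ of a piece to a child $\Omega'$. Put $Q=\Omega\cap\Omega'$, so that $|Q|\le q$.

*Stretching.* Skip this step if the subtrees $U_s$, $s\in Q$, have a common point. Otherwise let $\Sigma$ be a minimal closed subtree meeting all of them. It is not a single point. By minimality, each leaf of $\Sigma$ is the only point of $\Sigma$ in some $U_s$.

The subtrees $\Sigma$ and $R_s$, $s\in Q$, intersect pairwise, so they have a common point. Since the $R_s$ are open, we can choose a common point $m$ that is neither a node of $T$ nor a leaf of $\Sigma$. Each of the two components of $T-m$ contains a leaf of $\Sigma$. Hence there are $x,y\in Q$ with $U_x$ and $U_y$ in different components of $T-m$.

Extend each $U_s$, $s\in Q$, by the arc joining it to $m$. This arc lies in $R_s$. Afterwards $U_x\cap U_y=\{m\}$.

*Counting.* After stretching, every clique of the piece lies in a set $L(t)=\{v\in W:t\in U_v\}$. Since (b) and (c) held before stretching,

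$$L(t)\subseteq\begin{cases}B(t)\cup Q&\text{if }B(t)\subseteq W,\\ (B(t)\cap W)\cup\Omega&\text{otherwise.}\end{cases}$$

In both cases $|L(t)|\le|B(t)|+q$. For $t=m$ this is at most $p+q$, because $m$ is not a node. For $t\ne m$, one of $x,y$ is missing from $L(t)$ and can be dropped from $Q$ and $\Omega$ in the display. This gives $|L(t)|\le|B(t)|+q-1\le p+q$. In all cases $L(t)\subseteq B(t)\cup\Omega$.

*Cutting.* Now cut the edge $\Omega\Omega'$. The two new pieces have vertex sets $W_1\supseteq\Omega$ and $W_2\supseteq\Omega'$, and each keeps the current subtrees of its vertices. Conditions (a) and (d) hold. So does (b), since $\Omega\cap W_2=Q\subseteq\Omega'$.

Condition (c) persists at old points, so consider a point $t$ just added to $U_s$. Take $Z_1,Z_2$ from Lemma 5. For each $i$, the subtree $\bigcup_{v\in Z_i}T_v$ meets $T_x$ and $T_y$, so it contains $m$. It also meets $T_s$, so it contains $t$. Thus $B(t)$ meets both $Z_1$ and $Z_2$. As $W_1$ misses $Z_2$ and $W_2$ misses $Z_1$, condition (c) holds in both pieces.

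*Length.* Stretching only adds edges and cutting only removes them, so Lemma 1 breaks both into moves. Cutting removes edges between $W_1\setminus Q$ and $W_2\setminus Q$, and such pairs never share a piece again. Hence each edge of $R$ is added at most once and removed at most once. □

If $H^*$ has optimal width $k$, the walk has width at most $p+k-1$.

### 3.2 A SMALLER CLIMB IS NOT ENOUGH

**Theorem 10.** *For all $p\ge k\ge1$, some graph of treewidth $k$ has triangulations of widths $p$ and $k$ such that every walk between them reaches width $p+k-1$.*

*Proof.* For $k=1$, take a path on $p+1$ vertices and its complete triangulation. For $k\ge2$, take the complete bipartite graph with sides $A,B$ of sizes $p,k$. Every triangulation completes $A$ or $B$, since otherwise it has a chordless 4-cycle. Completing only $A$ gives width $p$. Completing only $B$ gives width $k$, which is therefore the treewidth.

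On a walk from the former to the latter, consider the first move that completes $B$. Just before it, $A$ is complete. So the move produces the complete graph on $p+k$ vertices. □

## 4 LENGTH

With the trivial routing, Theorem 9 gives a quadratic number of moves. This section shows that every graph has a triangulation of optimal width whose congestion does not depend on $n$. We treat path-like graphs first, then all graphs, and finally restore optimal width.

### 4.1 PATH-LIKE GRAPHS

**Lemma 11.** *Let the vertices of a graph $G$, connected or not, be assigned bounded closed intervals so that adjacent vertices have intersecting intervals. If no point lies in more than $w$ intervals, then some triangulation of $G$ has a routing of congestion at most $2w(w+1)$.*

*Proof.* We use induction on $w$; for $w=0$ the graph is empty. Components can be treated separately, so let $G$ be connected. A **plug** is a connected set containing $w$ vertices whose intervals share a point $z$. Every vertex whose interval contains $z$ then belongs to the plug.

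Set $t_0=-\infty$. Given $t_{i-1}$, let $t_i$ be least such that some plug $C_i$ has all its intervals in $(t_{i-1},t_i]$, and let $z_i$ be its shared point. Stop at $t_m$ when there is no further plug. For $j$ outside $\{1,\dots,m\}$ put $C_j=\emptyset$, with $t_j=z_j=-\infty$ if $j\le0$ and $t_j=z_j=+\infty$ if $j>m$.

Let $X_i$ consist of the vertices whose intervals contain $t_i$. Let $V_i$ consist of those whose intervals lie in $(t_{i-1},t_i)$. No interval contains both $t_{i-1}$ and $t_i$, since it would contain $z_i$ without belonging to $C_i$. So these sets partition $V$.

By the choice of $t_i$, no component of $G[V_i]$ is a plug. Hence no point lies in $w$ intervals of $V_i$, and induction triangulates and routes $G[V_i]$. For each $i$, complete $X_{i-1}\cup X_i$ and join it to all of $V_i$. These graphs are glued along the cliques $X_i$, and they form a triangulation of $G$.

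For $1\le i\le m$, let $\Delta_i$ consist of $C_{i-1}$, $C_{i+2}$, and all vertices whose intervals lie in $(z_{i-1},z_{i+2})$. Any other vertex has its interval wholly left of $z_{i-1}$ or wholly right of $z_{i+2}$. So a path that leaves $\Delta_i$ and returns does both through the same plug. Since $G$ and the plugs are connected, $\Delta_i$ is connected.

Put $\Gamma_v=\Delta_i$ for $v\in X_i$. As $\Delta_i\supseteq V_i\cup X_i\cup V_{i+1}\cup X_{i+1}$, this routes all the remaining edges. The intervals of $\Delta_i$ lie in $(t_{i-2},t_{i+2}]$, so a vertex belongs to at most four sets $\Delta_i$. Since $|X_i|\le w$, the congestion is at most $2(w-1)w+4w=2w(w+1)$. □

### 4.2 GENERAL GRAPHS

The next proof splits the most frequent request between two paths, an idea due to [5].

**Lemma 12.** *If $G$ has treewidth $k$, some triangulation of $G$ has a routing of congestion $O(k^6)$.*

*Proof.* Take the elimination tree of an optimal order, so that $|N(D_v)|\le k$ for all $v$. We describe a recursive procedure. A call at a vertex $r$ receives a list of **requests**. Each request has an owner in $V$ and names two distinct vertices of $N(D_r)$. It asks for a path between them whose interior is nonempty and lies in $D_r$. We call this a **through-path**. The first call is at the root and has no requests.

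*The core.* If the list is empty, put $P=\{r\}$. Otherwise let $\{x,y\}$ be a most frequently requested pair, and put

$$P=\{v\in D_r: D_v\text{ meets every }x\text{–}y\text{ through-path}\}.$$

This is a subtree rooted at $r$. The **side parts** are the sets $D_u$ with $u\notin P$ and the parent of $u$ in $P$. They partition $D_r\setminus P$ and are pairwise nonadjacent. The procedure will be called once at each such $u$. Form the connected graph $G_P$ from $G[P]$ by completing $N(D_u)\cap P$ for each side part.

We claim that $G_P$ has a tree decomposition on a path, with bags of size at most $4(k+1)$. This is clear if $P=\{r\}$. Otherwise let $\ell_1,\dots,\ell_m$ be the leaves of $P$, and put $E_i=D_{\ell_i}$ and $K_i=\beta(\ell_i)\cap P$.

Contract each $E_i$ in the graph $G[D_r\cup\{x,y\}]-xy$. Each contracted vertex separates $x$ from $y$. Number the leaves in the order in which one $x$–$y$ path visits these vertices.

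Let $Y$ be a component of $G[D_r\setminus\bigcup_iE_i]$, and let $i=i(Y)$ be the least index with $Y$ adjacent to $E_i$. Then $Y$ is not adjacent to any $E_j$ with $j\ge i+2$, since that would bypass $E_{i+1}$. If $v\in Y\cap P$, the connected set $D_v$ contains a path from $v$ to $\bigcup_jE_j$. The first $E_j$ on this path is adjacent to $Y$. So $v$ is an ancestor of $\ell_i$ or of $\ell_{i+1}$.

For each depth, take the sets $\beta(a)$ for the at most two vertices $a$ of that depth on the root paths of $\ell_i$ and $\ell_{i+1}$, and intersect their union with $Y\cap P$. Every edge of $G_P$ joins some vertex $v$ to a member of $\beta(v)$. So these bags, in order of depth, decompose $G_P[Y\cap P]$. They have size at most $2(k+1)$.

A side part either lies in some $E_i$, or lies in one component $Y$ together with its neighbors in $P$. Hence every edge of $G_P$ lies within one $K_i$ or one $Y$. Let block $i$ consist of an empty bag followed by the decompositions of all $Y$ with $i(Y)=i$. Add $K_i\cup K_{i+1}$ to every bag of block $i$, where $K_{m+1}=\emptyset$, and concatenate the blocks. The leaf $\ell_j$ lies in no $K_i$ other than $K_j$, and a vertex of $Y$ can lie only in $K_{i(Y)}$ and $K_{i(Y)+1}$. So each vertex occupies consecutive bags, which proves the claim.

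*The triangulation.* By Lemma 11, $G_P$ has a triangulation with a routing $(\Gamma^r_v)_{v\in P}$ in $G_P$ of congestion at most $c_0=O(k^2)$. The call outputs this triangulation, joined completely to a clique on $N(D_r)$. For $s\in N(D_r)$ put $\Gamma_s^r=P\cup\{s\}$. The outputs of all calls are glued along the cliques $N(D_u)$, and together they form a triangulation $H_0$ of $G$.

*New requests.* For each $v\in P\cup N(D_r)$, each side part $D_u$, and each pair in $\Gamma_v^r\cap N(D_u)$, send $u$ a request owned by $v$. Together with the paths answering these requests, $\Gamma^r_v$ is connected in $G$. Each side part receives at most $\nu=k^2(c_0+k)$ new requests.

*Received requests.* Contract every side part, and choose a through-path in the contracted graph for each received request. Whenever this path uses a side part, send that part a request, with the same owner, for its two neighbors on the path.

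By the definition of $P$, no single side part meets all $x$–$y$ through-paths. Menger's theorem, with unlimited capacity on $P$, gives two such paths, possibly equal, that share no side part. Divide the requests for $\{x,y\}$ between them as evenly as possible.

Suppose the call received $\rho$ requests. At least $2\rho/k^2$ of them name $\{x,y\}$, so each side part is avoided by at least $\lfloor\rho/k^2\rfloor$ of the chosen paths. It therefore receives at most

$$\rho-\lfloor\rho/k^2\rfloor+\nu$$

requests in all. This expression is nondecreasing in $\rho$ and equals $\rho$ at $\rho=k^2\nu$. By induction, no call receives more than $k^2\nu$ requests.

*The routing.* Let $\Gamma_v$ be the union of all sets $\Gamma^r_v$ and all paths answering requests owned by $v$. This is a routing of $H_0$ in $G$. Let $z$ lie in the core $P$ of the call at $r$, and suppose $z\in\Gamma_v$ with $v\ne z$. Then either $z\in\Gamma^r_v$, or $z$ lies on the path chosen for a request of $v$ received by that call. So the congestion is at most $1+c_0+k+k^2\nu=O(k^6)$. □

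### 4.3 LOW AND SHORT AT ONCE

**Theorem 13.** *There is a polynomial $\pi$ such that every graph of treewidth $k$ has a minimal triangulation of width $k$ with a routing of congestion at most $\pi(k)$.*

*Proof.* Take $H_0$ and its routing $(\Gamma_v)$ of congestion $c_1=O(k^6)$ from Lemma 12. Lemma 8, with $H$ optimal, shows that $H_0$ has width $k_0<c_1(k+1)$.

Let $F_0$ be the elimination tree of $H_0$ for a perfect ordering. By Lemma 3, its edges are edges of $H_0$, and it carries a tree decomposition of $G$ of width $k_0$ with $\mathrm{top}(v)=v$. Apply Theorem 4, and let $J$ be the triangulation of width $k$ generated by $(F,\gamma)$.

The stain of $v$ is connected in $H_0$ and contains $v$ and its children in $F$. Let $\Lambda_u$ be the union of the stains of all $v$ with $u\in\gamma(v)$. These $v$ form a subtree of $F$ containing $u$, so $\Lambda_u$ contains $u$ and is connected in $H_0$. If $u,u'\in\gamma(v)$, then $v\in\Lambda_u\cap\Lambda_{u'}$. Thus $(\Lambda_u)$ routes $J$ in $H_0$, with congestion at most $(k+1)h(k_0)$.

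The sets $\bigcup_{w\in\Lambda_u}\Gamma_w$ then route $J$ in $G$, with congestion at most $c_1(k+1)h(k_0)$. Any minimal triangulation contained in $J$ is as required. □

**Theorem 14.** *Let $G$ have $n$ vertices and treewidth $k$. Any two triangulations of $G$ of width at most $p$ are joined by a walk of at most $4\pi(k)(p+1)n$ moves whose width never exceeds $p+k-1$.*

*Proof.* Use Theorem 9 to join each of them to the triangulation of Theorem 13. □

The factor $pn$ is needed already for $k=1$. A path and its $p$-th power are both triangulations of the path, and they differ in at least $(p-1)(n-p)$ edges.

The width bound carries over to search by elimination, giving a treewidth counterpart of [1].

**Corollary 15.** *Two elimination orders whose elimination graphs have width at most $p$ are joined by swaps of consecutive vertices, through orders whose elimination graphs have width at most $p+k-1$.*

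*Proof.* Join the two elimination graphs by Theorem 14. A perfect ordering $\alpha$ of any $H$ on the walk has $\mathcal E_\alpha(G)\subseteq H$, so it suffices to move through perfect orderings.

Two perfect orderings of one graph are joined as follows. The first vertex of the target is simplicial, so moving it forward one place at a time keeps the ordering perfect. Then repeat on the remaining vertices.

Consecutive graphs $H$ and $H+uv$ share a perfect ordering. Only one maximal clique $C$ of $H+uv$ contains both $u$ and $v$ [2, Lemma 15], so no vertex outside $C$ is adjacent to both. Hence a perfect ordering of $H+uv$ that ends with $C$, with $u$ first within $C$, is also perfect for $H$. □

## 5 STATE SPACE

We now measure the climb by state space. The **depth** of a non-optimal triangulation $H$ is the least $\delta$ such that some walk from $H$ reaches a smaller state space while keeping $\ln S\le\ln S(H)+\delta$. Let $d^*$ be the largest depth, and let $\mathcal O$ be the optimal state space.

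This quantity determines how fast annealing may cool. Suppose each step proposes to toggle a uniformly random non-edge of $G$, discards the proposal if the result is not triangulated, and otherwise applies the Metropolis rule to the energy $\ln S$. For positive temperatures $\tau_j$ decreasing to zero, Hajek's theorem [9] says that the probability of being at an optimum tends to one if and only if $\sum_j e^{-d^*/\tau_j}=\infty$.

### 5.1 RANDOM VARIABLES

**Theorem 16.** *If all variables are random with cardinality at least 2, then $d^*\le\ln(n\mathcal O)$. There are graphs on binary variables with $n\to\infty$ and $d^*=(1-o(1))\ln(n\mathcal O)$.*

*Proof.* In this setting $S$ depends only on the graph and the cardinalities. Adding an edge never lowers it, and some minimal triangulation $H^*$ is optimal [2, Lemmas 16 and 17]. On the walk of Theorem 9 from $H$ to $H^*$, every clique has state space at most $M(H)M(H^*)\le S(H)\mathcal O$. A triangulation has at most $n$ maximal cliques, which gives the upper bound.

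For the lower bound, use the graph of Theorem 10 with $p=k+1$ and $k\ge2$. Completing $A$ costs $k2^{k+2}$, and completing $B$ costs $\mathcal O=(k+1)2^{k+1}$. Any improvement on the former has $B$ complete. A walk to it passes through the complete graph, which costs $2^{2k+1}$. So $d^*\ge\ln(2^{k-1}/k)$, while $n=2k+1$. □

### 5.2 DETERMINISTIC VARIABLES

With determinism the optimum no longer controls the climb.

**Theorem 17.** *For each $m\ge2$ there is a network of $O(m^2)$ binary variables, each with at most two parents, that has $\mathcal O\le16$ and a triangulation $H$ with $S(H)=2^{m+3}$. Every walk from $H$ to a smaller state space meets a maximal clique of state space at least $2^{2m+2}$.*

*Proof.* Take random roots $a_1,a_2,b_1,b_2$. Let $D$ consist of $m$ deterministic children of $a_1,a_2$ and $m$ deterministic children of $b_1,b_2$. Give each pair of these $2m+4$ variables, except the four pairs $a_ib_j$, a new deterministic child, called a link. Moralization makes $A=D\cup\{a_1,a_2\}$ and $B=D\cup\{b_1,b_2\}$ cliques. The complete triangulation has state space 16.

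Let $H$ have two maximal cliques: $A$ with the links of its pairs, and $B$ with the links of its pairs. Each has state space $2^{m+2}$.

In a triangulation with no edge $a_ib_j$, the sets $A$ and $B$ lie in different maximal cliques, each of state space at least $2^{m+2}$. So an improving walk must add such an edge. When the first one is added, $D\cup\{a_i,b_j\}$ is a clique. A maximal clique containing it contains no other root, so all of $D\cup\{a_i,b_j\}$ is free there. □

Thus $d^*=\Omega(\sqrt n)$ is possible with a constant optimum. The next two results show that the climb is still polynomial in the endpoints. Observe first that $\mathrm{fr}(X\cap Y)$ and $\mathrm{fr}(X\cup Y)$ both lie in $\mathrm{fr}(X)\cup\mathrm{fr}(Y)$.

**Lemma 18.** *Merge two adjacent bags $X,Y$ of a tree decomposition into $X\cup Y$. The triangulations generated before and after are joined by a walk on which each maximal clique is an old bag or has its free set within $\mathrm{fr}(X)\cup\mathrm{fr}(Y)$.*

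*Proof.* List $X\setminus Y=\{x_1,\dots,x_a\}$ and $Y\setminus X=\{y_1,\dots,y_b\}$ with parents before children. Put

$$C_{i,j}=(X\cap Y)\cup\{x_1,\dots,x_i\}\cup\{y_1,\dots,y_j\}.$$

Add the edges $x_iy_j$ in lexicographic order. After $x_iy_j$ is added, the graph is generated by replacing $X,Y$ with the path of bags $C_{a,0},C_{i,j},C_{i-1,b}$.

Let $v\in C_{i,j}$ lie outside $\mathrm{fr}(X)\cup\mathrm{fr}(Y)$. If $v\in X\cap Y$, its parents lie in $X\cap Y$. Otherwise they lie in $X\cap Y$ or earlier in the list containing $v$. In both cases $v\notin\mathrm{fr}(C_{i,j})$. □

**Theorem 19.** *Any two triangulations $H_1,H_2$ are joined by a walk on which every maximal clique has state space at most $M(H_1)^2M(H_2)^2$. Neither exponent can be lowered.*

*Proof.* The last statement follows from Theorem 17 and symmetry.

Let $H_1$ have a clique tree $T$ with bags $B_t$ and root $t_0$. Cut a rooted clique tree of $H_2$ into pieces from the top down, as in Theorem 9. Represent a piece with top clique $\Omega$ and vertex set $W$ by a copy of $T$ with bags $(B_t\cap W)\cup\Omega$. Joining the copies of adjacent pieces by an edge at $t_0$ gives a tree decomposition of $G$. When every edge has been cut, it generates $H_2$.

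All cut edges at a piece are incident with $\Omega$, so vertices of $W\setminus\Omega$ have their parents in $W$. Hence the bag at $t$ has its free set within $\mathrm{fr}(B_t)\cup\mathrm{fr}(\Omega)$. We cut an edge $\Omega\Omega'$ in two phases.

First, add the vertices of $\Omega'\setminus\Omega$ to all bags of the piece, one vertex at a time, with parents before children. Throughout this phase the bag at $t$ has its free set within $\mathrm{fr}(B_t)\cup\mathrm{fr}(\Omega)\cup\mathrm{fr}(\Omega')$. Each vertex $z$ spreads outward from the bags already containing it. To pass it from a bag $X$ to an adjacent bag $Y$, insert the bag $X\cap(Y\cup\{z\})$ between them, which does not change the graph, and merge it with $Y$. The same phase, with $\Omega=\emptyset$ and $\Omega'$ the root clique, takes $H_1$ to the representation of the initial piece.

Second, let $X_t$ and $Y_t$ be the bags required for the two new pieces. The current bags are $Z_t=X_t\cup Y_t$. We describe the passage between these decompositions in reverse. Merge $X_{t_0}$ with $Y_{t_0}$, and proceed down $T$. If $t$ has been merged and $u$ is a child of $t$, attach a new bag $Z_t\cap Z_u$ to $Z_t$. Reattach $X_u$ and $Y_u$ to this bag, which does not change the graph. Merging it with $X_u$ and then with $Y_u$ gives $Z_u$.

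In every merge of either phase, the two bags have their free sets within

$$\mathrm{fr}(B_t)\cup\mathrm{fr}(B_u)\cup\mathrm{fr}(\Omega)\cup\mathrm{fr}(\Omega')$$

for some nodes $t,u$. Lemma 18 completes the proof. □

## 6 CONCLUSION

Single-edge search never needs to raise the width by more than the treewidth minus one, and a walk within that limit can be taken to have linear length for fixed widths. For state space, the climb is controlled by the optimum when all variables are random. Determinism can force a squaring of the current cost, but the climb stays polynomial in the endpoints.

These results show that good walks exist. They do not show that a randomized search finds them quickly, and they concern all single-edge moves, whereas the experiments in [2] toggle only ancestral edges. The polynomial $\pi$ obtained here has large degree, and we do not know whether it can be replaced by a constant. It also remains open whether both squares in Theorem 19 can be needed on the same instance.
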